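\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bo}{\bm{\omega}}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}

\title{Random Projection Neural Networks of Best $L^1$ and $L^\infty$ Approximation: Uniqueness without the Haar condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Random Projection Neural Network (RPNN) of best $L^p$ approximation is unique for $1<p<\infty$, by strict convexity. For $p=1$ and $p=\infty$, the classical uniqueness theorems rely on the Haar condition, which RPNNs can violate on an interval and always violate in several variables. We show that the randomness of the internal parameters replaces this condition, for any number of neurons. For the logistic sigmoid on an interval, with probability one, all continuous functions have a unique best $L^1$ approximation and all differentiable functions have a unique best uniform approximation. For the error function, the arctangent and related activations, each continuous function on each compact subset of $\R^d$ has, with probability one, a unique best uniform approximation. The same holds for deep RPNNs of nondecreasing widths, and for shallow ones in the $L^1$ norm on convex bodies. The proofs use the Ax--Schanuel theorem and a maximum principle in the space of internal parameters.
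\end{abstract}

\section{Introduction}
Freezing the hidden layer of a neural network at random values turns training into a convex problem over a finite-dimensional vector space. The resulting Random Projection Neural Networks (RPNNs), also known as random feature models or extreme learning machines, are widely used in scientific computing. Their convergence rates have received much attention; see, for instance, Ming and Yu (2025, 2026) \cite{my1,my2} and Fu and Wang (2026) \cite{fw}. Fabiani (2024) \cite{fab} placed RPNNs in the framework of best approximation. He showed that an RPNN of best $L^p$ approximation always exists and that it is unique when $1<p<\infty$. This leaves out the two norms in which training on data is a linear program: the $L^1$ norm of robust regression and the $L^\infty$ norm of minimax approximation.

For these norms, uniqueness has a long history. A space of continuous functions of dimension $n$ is a \emph{Haar space} if its nonzero elements have at most $n-1$ zeros. Haar (1918) proved that these are exactly the spaces from which every continuous function has a unique best uniform approximation (see \cite{cheney}). Jackson (1921) and Krein (1938) obtained $L^1$ uniqueness on an interval, for polynomials and for Haar spaces respectively. Conversely, Havinson (1958) showed that, for a space of analytic functions, $L^1$ uniqueness with respect to all weights forces the Haar condition on the open interval (see \cite{pinkus86,pinkus89}). Criteria that do not assume the Haar condition were given by Cheney and Wulbert (1969) \cite{cw} for $L^1$, and by Garkavi (1959) \cite{gar} for uniform approximation of differentiable functions. They involve the zeros of every element of the space, which makes them difficult to verify.

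In several variables the classical answer is negative. By Mairhuber (1956) and Curtis (1959) \cite{mai,cur}, there is no Haar space of dimension at least two on a subset of $\R^d$, $d\ge2$, with an interior point. Smoothness of the target does not restore uniqueness for polynomials; see Rivlin and Shapiro (1960) \cite{rs}. For example, if $T_{n+1}$ is the Chebyshev polynomial and $n\ge2$, all the functions $tx_2^2$ with $|t|\le1$ are best uniform approximations of degree $n$ to $(1-x_2^2)T_{n+1}(x_1)$ on $[-1,1]^2$.

It is therefore natural to ask whether \emph{the random choice of the internal parameters is enough to make the best approximation unique}. The closest generic uniqueness results known to us perturb either the target, as in Havinson and Romanova (1972) \cite{hr}, or a subspace ranging over the whole Grassmannian of a finite-dimensional normed space, as in Ewald, Larman and Rogers (1970) \cite{elr} and Zalgaller (1972) \cite{zal}. Here the target is not perturbed, the ambient space is infinite-dimensional, and each basis function has only $d+1$ parameters. We are not aware of earlier work on this question.

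\subsection{Main contributions}
For any number of neurons and any distribution of the internal parameters with a density, we prove the following.
\begin{itemize}
\item \textit{Logistic sigmoid, $d=1$, $p=1$.} Almost surely, the best approximation is unique for all continuous targets simultaneously (Theorem \ref{thm:L1}).
\item \textit{Logistic sigmoid, $d=1$, $p=\infty$.} Almost surely, it is unique for all differentiable targets simultaneously. For each continuous target, it is almost surely unique (Theorem \ref{thm:Linf}).
\item \textit{Error function and arctangent, any $d$, $p=1,\infty$.} For each continuous target, it is almost surely unique (Theorem \ref{thm:multi}). For $p=\infty$ the domain is an arbitrary compact set, and the result extends to deep RPNNs (Corollary \ref{cor:deep}).
\end{itemize}
For continuous targets and $p=\infty$, the exceptional null set must depend on the target. This follows from Proposition \ref{prop:haar} for the logistic sigmoid, and from the Mairhuber--Curtis theorem when $d\ge2$.

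\subsection{Outline}
Section \ref{sec:prelim} fixes the notation and recalls the tools. Section \ref{sec:best} lists the consequences of non-uniqueness, and Section \ref{sec:main} proves the main results. Section \ref{sec:sel} examines the usual selections of the internal parameters and gives counterexamples. One technical lemma is proved in the Appendix.

\section{Preliminaries on Random Projection Neural Networks}\label{sec:prelim}
Let $\psi:\R\to\R$ be a real-analytic activation function. Let $\bt=(\bt_1,\dots,\bt_N)$ collect the internal weights and biases $\bt_j=(\bm\alpha_j,\beta_j)\in\R^{d+1}$. An RPNN is an element of
\begin{equation}
\M=\spn\{\psi_0,\psi_1,\dots,\psi_N\},\qquad \psi_0=1,\qquad \psi_j(\bx)=\psi(\bm\alpha_j\cdot\bx+\beta_j).
\end{equation}
For $J\subset\{1,\dots,N\}$, we denote by $\M_J$ the span of $\psi_0$ and the $\psi_j$ with $j\in J$. When $d=1$, the \emph{center} of $\psi_j$ is $c_j=-\beta_j/\alpha_j$. The logistic sigmoid is $\sigma(s)=e^s/(1+e^s)$. Since $\tanh s=2\sigma(2s)-1$, our theorems for $\sigma$ also hold for $\tanh$.

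A \emph{deep} RPNN with $L$ hidden layers of widths $N_1,\dots,N_L$ has the form $g\circ\Phi$. Here $\Phi:\R^d\to\R^{N_{L-1}}$ is the map computed by the first $L-1$ frozen layers, and $g$ is an RPNN on $\R^{N_{L-1}}$.

``Almost every'' refers to Lebesgue measure. A property that holds for almost every $\bt$ thus holds with probability one under any joint distribution with a density. Our proofs assume that uniqueness fails on a set of positive measure and then differentiate along that set, by means of the following standard facts.

\begin{lemma}[Selection]\label{lem:sel}
Let $Z\subset\R^k\times Y$ be a Borel set, where $Y$ is a Polish space. Its projection to $\R^k$ is Lebesgue measurable. Suppose that this projection has positive measure.
\begin{itemize}
\item[(a)] $Z$ contains the graph of a continuous map defined on a compact set of positive measure.
\item[(b)] If $Y=\R^l$ and $Z$ is the common zero set of finitely many real-analytic functions on an open set, then $Z$ contains the graph of an analytic map defined on an open ball.
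\end{itemize}
\end{lemma}
\begin{proof}
Measurability and (a) follow from the measurability of analytic sets, the Jankov--von Neumann theorem and Lusin's theorem \cite{kechris}. In (b), $Z$ is a countable union of analytic submanifolds \cite{bm}. By Sard's theorem, the projection is a submersion at some point of one of them, and so has a local analytic section.
\end{proof}

We also use the following case of the functional form of Schanuel's conjecture.

\begin{theorem}[Ax {\cite[Theorem 3]{ax}}]\label{thm:ax}
Let $z_1,\dots,z_\varrho$ be analytic functions on an open ball that are linearly independent over $\Q$ modulo constants. If their Jacobian matrix has generic rank $k$, then
\[
\td_\C\C(z_1,\dots,z_\varrho,e^{z_1},\dots,e^{z_\varrho})\ge\varrho+k.
\]
\end{theorem}

\section{Best Approximation with RPNNs for $p=1$ and $p=\infty$}\label{sec:best}
Let $K\subset\R^d$ be compact and let $f\in C(K)$. When $p=1$, we always assume that $K$ is a \emph{convex body}, that is, convex with nonempty interior, and we use Lebesgue measure. Put $E=\min_{g\in\M}\|f-g\|_p$. Uniqueness of the minimizer means uniqueness as a function on $K$.

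\begin{definition}
A \emph{certificate} is a linear functional $\mu$ on $(C(K),\|\cdot\|_p)$ of norm at most one that annihilates $\M$ and satisfies $\mu(f)=E$. A \emph{non-uniqueness pair} consists of two RPNNs
\[
g=\sum_{j=0}^Nw_j\psi_j,\qquad u=\sum_{j=0}^Nu_j\psi_j,
\]
given with their external weights, such that $u\not\equiv0$ on $K$ and both $g+u$ and $g-u$ are best approximations. Its \emph{active set} is $J=\{j\ge1:u_j\ne0\}$.
\end{definition}

Certificates exist by the Hahn--Banach theorem. For $p=\infty$ there is always one that is a finitely supported measure, by the characterization theorem in \cite[Chapter 3]{cheney}. The next lemma is classical and underlies the criteria of \cite{cw,gar}.

\begin{lemma}\label{lem:pair}
Let $(g,u)$ be a non-uniqueness pair. Its active set is nonempty, and:
\begin{itemize}
\item[(a)] If $p=\infty$, then $|f-g|+|u|\le E$ on $K$. Every certificate is nonzero, and $|f-g|=E$ and $u=0$ on its support.
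\item[(b)] If $p=1$, then $|u|\le|f-g|$ on $K$, and the only certificate is integration against $h=\sign(f-g)$.
\end{itemize}
\end{lemma}
\begin{proof}
By convexity, $g$ is a best approximation, and every certificate satisfies $\mu(f-g)=\|f-g\|_p=E>0$. Part (a) follows from this and from $|f-g\pm u|\le E$.

For (b), integrate the identity $|f-g+u|+|f-g-u|=2\max(|f-g|,|u|)$. By continuity we get $|u|\le|f-g|$. Since $u$ is analytic, $f-g\neq0$ almost everywhere, and this determines the certificate. As $\int_K h=0$, the function $f-g$ vanishes somewhere, and so does $u$. In both cases $u$ has a zero, so it is not constant.
\end{proof}

\section{Main results: Almost Sure Uniqueness}\label{sec:main}

\subsection{Logistic sigmoid: the $L^1$ norm}
\begin{theorem}\label{thm:L1}
Let $\psi=\sigma$, $K=[a,b]$ and $N\ge1$. For almost every $\bt\in\R^{2N}$, every $f\in C[a,b]$ has a unique RPNN of best $L^1$ approximation.
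\end{theorem}

We first eliminate the target. Given a non-uniqueness pair, $u$ has finitely many zeros in $[a,b]$, and by Lemma \ref{lem:pair}(b) these include the sign changes $x_1<\dots<x_{m-1}$ of $h$. Put $x_0=a$, $x_m=b$, and
\[
\epsilon_0=1,\qquad\epsilon_i=2(-1)^i\quad(0<i<m),\qquad\epsilon_m=(-1)^m.
\]
Then $\int_a^bhG'=\pm\sum_i\epsilon_iG(x_i)$ for smooth $G$. Hence
\begin{equation}\label{eq:sing}
\sum_{i=0}^m\epsilon_iG(x_i)=0\quad\text{whenever }G'\in\M,\qquad\qquad\sum_{j=0}^Nu_j\psi_j(x_i)=0\quad(0<i<m).
\end{equation}
We call $[a,b]$ \emph{singular} for $\bt$ if \eqref{eq:sing} has a solution with $a=x_0<\dots<x_m=b$ and $(u_0,\dots,u_N)\ne\bm0$, for some $m$. Up to the scaling of $u$, this system has one more equation than unknowns. Since $m$ is arbitrary, we must exclude hidden dependencies among the equations. To do so, we fix the network and move the interval. The use of Ax's theorem with generic exponents is in the spirit of Bays, Kirby and Wilkie (2010) \cite{bkw}.

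\begin{lemma}\label{lem:intervals}
Suppose that $\alpha_1,\dots,\alpha_N$ are algebraically independent over $\Q$ and that the centers $c_1,\dots,c_N$ are distinct. Then the pairs $(a,b)$ for which $[a,b]$ is singular form a null set in $\R^2$.
\end{lemma}
\begin{proof}
Otherwise, by Lemma \ref{lem:sel}(b), for some $m$ there is a solution $x_i,u_j$ of \eqref{eq:sing} that depends analytically on $(a,b)=(x_0,x_m)$ in a disc $B$. We work in the fraction field $\mathcal F$ of the complex-valued analytic functions on $B$. Put
\[
z_{ij}=\alpha_jx_i+\beta_j,\qquad y_{ij}=e^{z_{ij}},\qquad F_0=\C,\qquad F_j=F_{j-1}(y_{0j},\dots,y_{mj}).
\]
The choice $G(x)=\log(1+e^{\alpha_jx+\beta_j})$ in \eqref{eq:sing} gives
\begin{equation}\label{eq:prod}
\prod_{i=0}^m(1+y_{ij})^{\epsilon_i}=1,\qquad j=1,\dots,N.
\end{equation}

\emph{Step 1: the last neuron.} Differentiating \eqref{eq:sing} gives $\sum_i\epsilon_iv(x_i)\,\partial_ax_i=0$ for all $v\in\M$. At each point of $B$ we may take $v=u$, and we obtain $u(x_0)=0$. In the same way $u(x_m)=0$. Some $u_j$ with $j\ge1$ is nonzero in $\mathcal F$. After relabelling the neurons and dividing in $\mathcal F$, we may assume that $u_N=-1$. Then, for all $0\le i\le m$,
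\[
\frac1{1+y_{iN}}=p_i-u_0,\qquad\text{where}\quad p_i=1-\sum_{j=1}^{N-1}u_j\frac{y_{ij}}{1+y_{ij}}.
\]
In particular $F_N\subset F_{N-1}(u_0,\dots,u_{N-1})$. The $p_i$ are distinct, so $\prod_i(p_i-T)^{\epsilon_i}$ is a nonconstant rational function of $T$. By \eqref{eq:prod} it equals $1$ at $T=u_0$. Thus $u_0$ is algebraic over $F_{N-1}(u_1,\dots,u_{N-1})$, and
\begin{equation}\label{eq:last}
\td(F_N/F_{N-1})\le N-1.
\end{equation}

\emph{Step 2: linear relations.} Let $\bar x_i$ be the class of $x_i$ in the vector space $\mathcal F/\C$, and let $W$ be the $\Q$-span of the $\bar x_i$. Set $W_0=0$ and
\[
W_j=\alpha_1W+\dots+\alpha_jW,\qquad U_j=\{w\in W:\alpha_jw\in W_{j-1}\},\qquad r_j=\dim_\Q W/U_j.
\]
Since $W/U_j\cong W_j/W_{j-1}$, we have $\varrho:=\dim_\Q W_N=r_1+\dots+r_N$. Let $r\ge1$ be the dimension of the span of $W$ over $\Q(\bm\alpha)=\Q(\alpha_1,\dots,\alpha_N)$. Then
\begin{equation}\label{eq:x}
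\td_\C\C(x_0,\dots,x_m)\le r.
\end{equation}

We claim that there is a $\Q$-linear surjection $\pi:W\to\Q^r$ that vanishes on every $U_j$. Order the monomials in the $\alpha_j$ lexicographically, with $\alpha_1\prec\dots\prec\alpha_N$. Let $\mathcal O\subset\Q(\bm\alpha)$ consist of $0$ and of the fractions in which the leading monomial of the numerator does not exceed that of the denominator. This is a valuation ring. Its maximal ideal $\mathfrak m$ satisfies $\mathcal O=\Q\oplus\mathfrak m$ and contains $\alpha_k/\alpha_j$ for $k<j$. The module $\mathcal OW$ is finitely generated and torsion-free, hence free of rank $r$. So the natural map $\pi:W\to\mathcal OW/\mathfrak mW\cong\Q^r$ is onto. Moreover $U_j\subset\sum_{k<j}(\alpha_k/\alpha_j)W\subset\mathfrak mW$, which proves the claim.

It follows that $r_N\ge r$. Also, taking an integer multiple of a coordinate of $\pi$, we obtain a nonzero functional $\ell$ on $W$ that vanishes on every $U_j$ and has integer values $n_i=\ell(\bar x_i)$. Put $n^*=\max_i|n_i|>0$ and $I=\{i:|n_i|=n^*\}$. These data do not depend on $j$.

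\emph{Step 3: the other neurons.} We show that $\td(F_j/F_{j-1})\le r_j$ for all $j$, with equality for at most one $j$.

Fix $j$ and write $y^{\bm q}=\prod_iy_{ij}^{q_i}$ for $\bm q\in\Z^{m+1}$. Let $\Lambda=\{\bm q:\sum_iq_i\bar x_i\in U_j\}$. If $\bm q\in\Lambda$, then a positive power of $y^{\bm q}$ lies in $F_{j-1}$. Hence $F'=F_{j-1}(y^{\bm q}:\bm q\in\Lambda)$ is algebraic over $F_{j-1}$. The group $\Z^{m+1}/\Lambda$ is free of rank $r_j$. Lift a basis to $\bm q^1,\dots,\bm q^{r_j}$ and put $t_l=y^{\bm q^l}$. Then $F_j=F'(t_1,\dots,t_{r_j})$, which gives the inequality.

Suppose that equality holds, so that the $t_l$ are algebraically independent over $F'$. For each $s>0$, the substitution $t_l\mapsto s^{\bm n\cdot\bm q^l}t_l$ is an $F'$-automorphism of $F_j$. Since $\bm n\cdot\bm q=0$ on $\Lambda$, it sends $y_{ij}$ to $s^{n_i}y_{ij}$. Apply it to \eqref{eq:prod} and evaluate at the center of $B$, where $y_{0j},\dots,y_{mj}$ are distinct positive numbers. We obtain
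\[
\prod_i(1+s^{n_i}y_{ij})^{\epsilon_i}=1
\]
for all $s>0$, and hence as an identity of rational functions.

For $i\in I$, the $i$-th factor has a complex zero of modulus $y_{ij}^{-1/n_i}$ and argument $\pi/n^*$. Another factor, of index $i'$, must vanish there. Comparing arguments shows that $n_{i'}/n^*$ is an odd integer, so $n_{i'}=\pm n_i$. Comparing moduli then gives $y_{i'j}=y_{ij}^{\pm1}$. The plus sign is impossible, so $x_i+x_{i'}=2c_j$. Therefore the finite set $\{x_i:i\in I\}$, taken at the center of $B$, is symmetric about $c_j$. As the centers are distinct, this can happen for at most one $j$.

\emph{Step 4: conclusion.} By \eqref{eq:x}, Step 3 and \eqref{eq:last}, the field generated over $\C$ by all the $z_{ij}$ and $y_{ij}$ has transcendence degree at most
\[
r+\Big(\sum_{j<N}(r_j-1)+1\Big)+(N-1)=\varrho+(r-r_N)+1\le\varrho+1.
\]
On the other hand, choose $\varrho$ of the $z_{ij}$ whose classes form a basis of $W_N$. Their Jacobian has rank two, since $W_N$ contains the classes of $\alpha_1a$ and $\alpha_1b$. By Theorem \ref{thm:ax}, the transcendence degree is at least $\varrho+2$, a contradiction.
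\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:L1}]
Almost every $\bt$ satisfies the hypotheses of Lemma \ref{lem:intervals}. The set of $(\bt,a',b')$ with $[a',b']$ singular for $\bt$ is measurable by Lemma \ref{lem:sel}. By Fubini's theorem, some interval $[a',b']$ is singular only for a null set of $\bt$. The affine change of variable between $[a',b']$ and $[a,b]$ preserves \eqref{eq:sing} and acts on $\bt$ by an invertible linear map. So $[a,b]$ is singular only for a null set of $\bt$, and outside that set no target has a non-uniqueness pair.
\end{proof}

\subsection{Logistic sigmoid: the uniform norm}
We call $x\in(a,b)$ a \emph{corner} of $f$ if $t\mapsto f(t)-qt$ has a strict local extremum at $x$ for at least two rational numbers $q$. A point of differentiability is not a corner. Every function has at most countably many corners, because strict local extrema are countable.

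\begin{theorem}\label{thm:Linf}
Let $\psi=\sigma$, $K=[a,b]$ and $N\ge1$, and let $D\subset[a,b]$ be countable. For almost every $\bt\in\R^{2N}$, every $f\in C[a,b]$ whose corners lie in $D$ has a unique RPNN of best uniform approximation.
\end{theorem}

The choice $D=\emptyset$ covers all differentiable targets at once. Taking for $D$ the corners of a given continuous $f$ gives almost sure uniqueness for that $f$. We need the following lemma, proved in Appendix \ref{app}.

\begin{lemma}\label{lem:crit}
Let $m\ge2$, $x_1<\dots<x_m$ and $\nu_1,\dots,\nu_m\in\R\setminus\{0\}$. The function $H(\alpha,\beta)=\sum_i\nu_i\sigma(\alpha x_i+\beta)$ has at most countably many critical points with $\alpha\ne0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:Linf}]
We may assume that $a,b\in D$ and that all $\alpha_j\ne0$. Suppose that some $f$ with corners in $D$ has a non-uniqueness pair with active set $J$, and put $n=|J|$. Let $S$ be the support of a finitely supported certificate.

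Let $x\in S\setminus D$, with, say, $(f-g)(x)=E$. Lemma \ref{lem:pair}(a) gives
\[
f(t)-f(x)\le g'(x)(t-x)-|u'(x)|\,|t-x|+o(|t-x|).
\]
So $f(t)-qt$ has a strict local maximum at $x$ whenever $|q-g'(x)|<|u'(x)|$. Since $x$ is not a corner, $u'(x)=0$.

The evaluations at the points of $S$ are linearly dependent on $\M_J$. Choose a minimal dependent subset $x_1<\dots<x_m$. Then $2\le m\le n+1$, and there is a dependence $\bm\nu$, unique up to scaling, with all $\nu_i\ne0$. We normalize $\nu_1=1$. Thus
\begin{equation}\label{eq:circuit}
\sum_i\nu_iv(x_i)=0\quad(v\in\M_J),\qquad u(x_i)=0,\qquad u'(x_i)=0\ \text{ or }\ x_i\in D.
\end{equation}
Note that $n\ge2$, since otherwise $u$ would be strictly monotone with two zeros.

There are countably many choices of $J$, of $m$, and of the indices and values of those $x_i$ that lie in $D$. For each choice, \eqref{eq:circuit} is a system of analytic equations that does not involve $f$. The conditions $\alpha_ju_j\ne0$ for $j\in J$, $\nu_i\ne0$, $x_1<\dots<x_m$, and the uniqueness of $\bm\nu$ (rank at least $m-1$) are open. If the theorem fails, Lemma \ref{lem:sel}(b) therefore gives such a solution depending analytically on $(\bt_j)_{j\in J}$ in a ball of $\R^{2n}$. For each $i$, either $x_i$ is constant or $u'(x_i)=0$ throughout the ball.

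Differentiate $u(x_i)=0$ with respect to a coordinate of $\bt_j$, $j\in J$. The term $u'(x_i)\,\partial x_i$ vanishes, and we get
\[
\sum_{k\in J\cup\{0\}}(\partial u_k)\psi_k(x_i)+u_j\,(\partial\psi_j)(x_i)=0.
\]
Multiplying by $\nu_i$ and summing shows that $\nabla H(\bt_j)=0$ for all $j\in J$, where $H$ is the function of Lemma \ref{lem:crit} for the current $x_i,\nu_i$.

Since $m\le n+1<2n$, the rank theorem gives a nonconstant smooth curve in the ball along which all the $x_i$ are constant. Differentiate the first equation of \eqref{eq:circuit} along it and use $\nabla H(\bt_j)=0$. We obtain $\sum_i\dot\nu_i\psi_j(x_i)=0$ for $j\in J\cup\{0\}$. So $\dot{\bm\nu}$ is a multiple of $\bm\nu$, and it is zero because $\nu_1=1$. Thus $H$ is the same function along the whole curve. By Lemma \ref{lem:crit}, each $\bt_j$ stays in a countable set, so the curve is constant, a contradiction.
\end{proof}

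\subsection{Arbitrary dimension and depth}
We now consider activation functions with
\begin{equation}\label{eq:act}
\psi'(s)=(1+s^2)^{-\gamma}\quad(\gamma>0)\qquad\text{or}\qquad\psi'(s)=e^{-s^2}.
\end{equation}
These include $\arctan s$, $s/\sqrt{1+s^2}$ and, up to a constant factor, $\operatorname{erf}s$.

\begin{theorem}\label{thm:multi}
Let $\psi$ satisfy \eqref{eq:act}, let $d,N\ge1$, let $K\subset\R^d$ be compact, and let $f\in C(K)$. For almost every $\bt\in\R^{N(d+1)}$, the RPNN of best uniform approximation of $f$ is unique. If $K$ is a convex body, the same holds in the $L^1$ norm.
\end{theorem}

Throughout this subsection, $f$ and $p\in\{1,\infty\}$ are fixed. For $\bm\alpha_j\ne0$, we describe a neuron by its direction, center and width:
\[
\phi_{\bo,\eta}(\bx)=\psi\Big(\frac{\bo\cdot\bx-c}{\tau}\Big),\qquad|\bo|=1,\qquad\eta=(c,\tau)\in\R\times(0,\infty).
\]
Let $\mathcal R(\bo)\subset C(K)$ be the space of continuous functions of $\bo\cdot\bx$. It is the uniformly closed span of the $\phi_{\bo,\eta}$. Indeed, as in \cite{leshno}, differentiating $\psi(\lambda\,\bo\cdot\bx+\beta)$ at $\lambda=0^+$ produces all powers of $\bo\cdot\bx$.

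The dual unit ball is compact and metrizable in the weak* topology. Hence all the exceptional sets below are projections of Borel sets, and Lemma \ref{lem:sel} applies to them. We prove two lemmas by comparing the optimality conditions at nearby parameters. Their first-order parts are versions of the envelope argument, which is used for generic uniqueness in, for example, \cite{cox}. The summation over cycles is borrowed from cyclic monotonicity \cite{rock}.

\begin{lemma}\label{lem:ridge}
For almost every $\bt$ the following holds. If $j$ belongs to the active set of a non-uniqueness pair, then every certificate annihilates $\mathcal R(\bo_j)$.
\end{lemma}
\begin{proof}
By Fubini's theorem we may fix $j$, the direction $\bo_j$ and all the other neurons, and vary only the pair $\eta$ of the $j$-th neuron. Write $\phi_\eta$ for that neuron and $E(\eta)$ for the best error. Direct differentiation using \eqref{eq:act} shows that, for any bounded functional $\mu$, the analytic function $H(\eta)=\mu(\phi_\eta)$ satisfies, respectively,
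\begin{equation}\label{eq:pde}
\tau(H_{cc}+H_{\tau\tau})=(2\gamma-2)H_\tau\qquad\text{or}\qquad\tau H_{cc}=2H_\tau.
\end{equation}
Put $\kappa=1$ in the first case and $\kappa=2$ in the second. We give the variables $(c,\tau)$ the weights $(1,\kappa)$, and we write $\delta_\varepsilon\xi=(\varepsilon\xi_1,\varepsilon^\kappa\xi_2)$.

Suppose that the assertion fails for a set of $\eta$ of positive measure. By Lemma \ref{lem:sel}(a), there are a compact set $A$ of positive measure, an integer $k\ge1$, and the following data, continuous in $\eta\in A$:
\begin{itemize}
\item two best approximations, whose $j$-th external weights $w^+(\eta)$ and $w^-(\eta)$ differ;
\item a certificate $\mu_\eta$ such that $H_\eta(\zeta)=\mu_\eta(\phi_\zeta)$ vanishes at $\zeta=\eta$ to weighted order exactly $k$.
\end{itemize}
The order is finite because $H_\eta\not\equiv0$, and it can be taken constant because it has countably many possible values.

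Let $\eta,\zeta\in A$, and let $g^\pm$ be the two best approximations at $\zeta$. Since $\mu_\eta$ annihilates the constants and the other neurons,
\begin{equation}\label{eq:compare}
E(\zeta)\ge\mu_\eta(f-g^\pm)=E(\eta)-w^\pm(\zeta)H_\eta(\zeta).
\end{equation}
Fix $\eta_*\in A$ such that all its neighborhoods meet $A$ in positive measure. Let $P\not\equiv0$ be the part of weighted degree $k$ of the Taylor series of $H_{\eta_*}$ at $\eta_*$. The Taylor coefficients of $H_\eta$ at $\eta$ are continuous on $A$, and the remainders are uniformly bounded. Hence, for each $\xi\in\R^2$,
\begin{equation}\label{eq:blow}
\varepsilon^{-k}H_\eta(\eta+\delta_\varepsilon\xi)\to P(\xi)\qquad\text{as }\varepsilon\to0^+\text{ and }\eta\to\eta_*\text{ in }A.
\end{equation}

Let $\xi^1,\dots,\xi^n\in\R^2$ have sum zero. Since translation is continuous in $L^1(\R^2)$, every neighborhood of $\eta_*$ contains, for all small $\varepsilon$, a point $\eta^0$ such that
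\[
\eta^l:=\eta^0+\delta_\varepsilon(\xi^1+\dots+\xi^l)\in A,\qquad l=0,\dots,n.
\]
Note that $\eta^n=\eta^0$. Sum \eqref{eq:compare} over the pairs $(\eta^{l-1},\eta^l)$, so that the values of $E$ cancel. Dividing by $\varepsilon^k$ and using \eqref{eq:blow}, we obtain
\begin{equation}\label{eq:cycle}
\sum_{l=1}^nw_lP(\xi^l)\ge0\qquad\text{for all }w_1,\dots,w_n\in\{w^+(\eta_*),w^-(\eta_*)\}.
\end{equation}

Taking $n=2$ shows that $w^+(\eta_*)P(\xi)+w^-(\eta_*)P(-\xi)$ has a minimum at $\xi=0$. As the two weights differ, $\nabla P(0)=0$. Now let $w$ be a nonzero one of these weights. Apply \eqref{eq:cycle} to one step $\xi$ followed by $n$ steps $-\xi/n$. Since $nP(-\xi/n)\to0$, we get $wP\ge0$ on $\R^2$.

Finally, the terms of lowest weighted degree in \eqref{eq:pde} show that $P$ is harmonic, or that it solves the heat equation $\tau_*\partial_1^2P=2\partial_2P$. So $P(0)=0$ is the mean of $P$ over every circle about the origin, or a Gaussian mean of $P$ over every line $\xi_2=-t$, $t>0$. As $wP\ge0$, this forces $P\equiv0$, a contradiction.
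\end{proof}

\begin{lemma}\label{lem:tangent}
Let $p=\infty$. For almost every $\bt$ the following holds. If $J$ is the active set of a non-uniqueness pair and $S$ is the support of a finitely supported certificate, then for every $j\in J$ the components of
\[
\nabla_{\bt_j}\psi_j=(\bx,1)\,\psi'(\bm\alpha_j\cdot\bx+\beta_j),
\]
restricted to $S$, belong to $\M_J|_S$.
\end{lemma}
\begin{proof}
Otherwise, for some $J$ and $m$, Lemma \ref{lem:sel}(a) gives counterexamples on a compact set $A$ of positive measure. Each consists of a pair $(g,u)$ and a certificate $\mu$ with nonzero masses $\mu_i$ at distinct points $\bx_1,\dots,\bx_m$, and all these data are continuous in $\bt\in A$. Let $\bt$ be a density point of $A$. We mark by tildes the data at $\tilde\bt=\bt+\bm\Delta\in A$.

By Lemma \ref{lem:pair}(a), $E-\mu(\tilde g)=\mu(f-\tilde g)\le\tilde E-\sum_i|\mu_i||\tilde u(\bx_i)|$. Also $\tilde E-\tilde\mu(g)=\tilde\mu(f-g)\le E$. Add these inequalities and use $\mu(\psi_j)=\tilde\mu(\tilde\psi_j)=0$:
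\[
\sum_i|\mu_i||\tilde u(\bx_i)|\le\mu(\tilde g)+\tilde\mu(g)=\sum_{j=1}^N(\tilde w_j\mu-w_j\tilde\mu)(\tilde\psi_j-\psi_j).
\]
Here $\tilde\psi_j-\psi_j=\bm\Delta_j\cdot\nabla_{\bt_j}\psi_j+O(|\bm\Delta|^2)$ in $C(K)$, while the functionals $\tilde w_j\mu-w_j\tilde\mu$ are bounded and tend to zero weak*. So the right side is $o(|\bm\Delta|)$, and $\tilde u(\bx_i)=o(|\bm\Delta|)$ for every $i$.

Let $\nu$ be any signed measure on $S=\{\bx_1,\dots,\bx_m\}$ that annihilates $\M_J$. Then
\[
o(|\bm\Delta|)=\nu(\tilde u)=\sum_{j\in J}\tilde u_j\,\nu(\tilde\psi_j-\psi_j)=\sum_{j\in J}u_j\,\bm\Delta_j\cdot\nu(\nabla_{\bt_j}\psi_j)+o(|\bm\Delta|).
\]
At a density point, every unit vector is a limit of vectors $\bm\Delta/|\bm\Delta|$ with $\bm\Delta\to0$. Since $u_j\ne0$, we get $\nu(\nabla_{\bt_j}\psi_j)=0$ for $j\in J$. As $\nu$ was arbitrary, the data at $\bt$ are not a counterexample.
\end{proof}

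\begin{proof}[Proof of Theorem \ref{thm:multi}]
Suppose that uniqueness fails on a set of positive measure, and discard the null sets of the two lemmas. By Fubini's theorem we can fix a nonempty set $J$, the neurons outside $J$, and the directions $\bo_j$ for $j\in J$, such that a non-uniqueness pair with active set $J$ exists for all $\bm\eta=(\eta_j)_{j\in J}$ in a set $B$ of positive measure. If $d\ge2$, we can take these directions pairwise non-parallel.

The space $\mathcal N=\M_{\{1,\dots,N\}\setminus J}+\sum_{j\in J}\mathcal R(\bo_j)$ does not depend on $\bm\eta$, and it contains $\M$. For $\bm\eta\in B$, every certificate annihilates $\mathcal N$ by Lemma \ref{lem:ridge}, so $E$ equals the distance from $f$ to $\mathcal N$. Consequently, \emph{a certificate for one $\bm\eta\in B$ is a certificate for all $\bm\eta\in B$}.

\emph{The case $p=\infty$.} Fix such a certificate $\mu$ with finite support $S$, and put $V_{\bm\eta}=\M_J|_S\subset\R^S$. Let $\rho$ be the largest dimension of $V_{\bm\eta}$ over all $\bm\eta$. Consider the matrix whose columns are the restrictions to $S$ of $1$, of the $\psi_j$, and of the components of the $\nabla_{\bt_j}\psi_j$, for $j\in J$. By Lemma \ref{lem:tangent}, its minors of order $\rho+1$ vanish on $B$. They are analytic in $\bm\eta$, so they vanish identically.

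Take an open ball on which $\dim V_{\bm\eta}=\rho$. There, all the columns lie in $V_{\bm\eta}$. In particular, the $\bm\eta$-derivatives of the vectors that span $V_{\bm\eta}$ lie in $V_{\bm\eta}$. Hence $V_{\bm\eta}$ is a fixed subspace $V$ on the ball. By analytic continuation, for every $j\in J$, every $\eta=(c,\tau)$ and every coordinate function $x^{(k)}$,
\[
\phi_{\bo_j,\eta}|_S\in V\qquad\text{and}\qquad x^{(k)}\,\psi'\Big(\frac{\bo_j\cdot\bx-c}{\tau}\Big)\Big|_S\in V.
\]
The first inclusion gives $V=\sum_{j\in J}\mathcal R(\bo_j)|_S$. Since $\psi'$ is also smooth and non-polynomial, the second gives $x^{(k)}\mathcal R(\bo_j)|_S\subset V$. So $V$ contains $1$ and is stable under multiplication by the coordinates. It therefore contains all polynomials, and $V=\R^S$. But $\mu\ne0$ annihilates $V$, a contradiction.

\emph{The case $p=1$.} Let $h$ be the common certificate, so that $|h|=1$ almost everywhere and $\int_Kh=0$. If $d=1$, then $h$ annihilates $\mathcal R(\bo_j)=C(K)$, which is impossible. If $|J|=1$, then the sets $K\cap\{u>0\}$ and $K\cap\{u<0\}$ are convex, and $h$ is constant on each by Lemma \ref{lem:pair}(b). This is incompatible with $\int_Kh=\int_Khu=0$. We may thus assume $d\ge2$ and $|J|\ge2$.

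Let $S$ be the set of interior points of $K$ that have no neighborhood on which $h$ is almost everywhere constant. For every $\bm\eta\in B$, the corresponding $u$ vanishes on $S$, by Lemma \ref{lem:pair}(b). Since $\int_Kh=0$, the relatively closed null set $S$ disconnects the interior of $K$. Hence it has positive $(d-1)$-dimensional Hausdorff measure.

If each function $\bo_j\cdot\bx$, $j\in J$, takes infinitely many values on $S$, put $\Sigma=S$ and $J'=J$. Otherwise, some hyperplane $\{\bo_{j_0}\cdot\bx=c\}$ meets $S$ in a set $\Sigma$ of positive $(d-1)$-dimensional measure, and we put $J'=J\setminus\{j_0\}$. In both cases $J'\ne\emptyset$, and $\mathcal R(\bo_j)|_\Sigma$ is infinite-dimensional for $j\in J'$.

By analyticity, for $j\in J'$ the function $\phi_{\bo_j,\eta}|_\Sigma$ lies in a given finite-dimensional space only for a null set of $\eta$. By induction, $1$ and the $\psi_j$, $j\in J'$, are linearly independent on $\Sigma$ for almost every $\bm\eta$. However, the omitted neuron, if any, is constant on $\Sigma$. So $u|_\Sigma=0$ is a nontrivial dependence among these functions for every $\bm\eta\in B$, a contradiction.
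\end{proof}

\begin{corollary}\label{cor:deep}
Let $\psi$, $K$ and $f$ be as in Theorem \ref{thm:multi}. Consider deep RPNNs with $d\le N_1\le\dots\le N_{L-1}$ and arbitrary $N_L$. For almost every choice of all the internal parameters, the best uniform approximation of $f$ is unique.
\end{corollary}
\begin{proof}
For almost every choice, the first $L-1$ weight matrices have full column rank. Since $\psi$ is strictly increasing, $\Phi$ is then injective. Apply Theorem \ref{thm:multi} to $f\circ\Phi^{-1}$ on the compact set $\Phi(K)$, and use Fubini's theorem.
\end{proof}

\section{On the selection of the internal parameters}\label{sec:sel}
In this section $\psi=\sigma$ and $K=[-1,1]$. Three selections are compared in \cite{fab}. The \emph{naive} one draws $\alpha_j$ and $\beta_j$ uniformly from $[-1,1]$. The \emph{function-agnostic} one, in its version with random centers, draws $\alpha_j$ uniformly from a range $[-R,R]$ and $c_j$ uniformly from the domain. Theorems \ref{thm:L1} and \ref{thm:Linf} apply to both. The \emph{function-informed} selection has equally spaced centers. It is covered once the centers receive an arbitrarily small random perturbation with a density.

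\subsection{Failure of the Haar condition}
The next result shows that our theorems cannot be deduced from those of Haar and Krein. By Haar's theorem, it also shows that the restriction on corners cannot be removed from Theorem \ref{thm:Linf}.

\begin{proposition}\label{prop:haar}
Let $N\ge2$. Under the naive and the function-agnostic selections, $\M$ fails to be a Haar space with positive probability. Under the function-agnostic selection, this probability tends to one as $R\to\infty$.
\end{proposition}
\begin{proof}
Take all $\beta_j=0$ and distinct $\alpha_j>0$. The functions $\psi_j-\frac12$ are odd. They are linearly independent, as one sees from their poles nearest to the origin. Hence some combination takes the values $(-1)^i$ at suitable points $0<t_1<\dots<t_N<1$. Being odd, it alternates in sign at $2N\ge N+2$ points, and so has at least $N+1$ zeros. This persists in a neighborhood of $\bt$, which proves the first assertion.

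For the second, we may write $\alpha_j=Ra_j$ with $0<a_1<\dots<a_N$ and distinct centers in $(-1,1)$, because the signs of the slopes do not affect $\M$. In a Haar space, $\det(\psi_j(x_i))_{i,j=0}^N$ has constant sign on increasing nodes. Letting the nodes coalesce, the Wronskian $\det(\psi_j^{(k)}(x))_{j,k=1}^N$ cannot take both signs. At a fixed $x$ different from the centers, as $R\to\infty$,
\[
\psi_j^{(k)}(x)=\psi_j'(x)R^{k-1}\big(\lambda_j^{k-1}+o(1)\big),\qquad\lambda_j=a_j\sign(c_j-x).
\]
For large $R$, the Wronskian at $x$ thus has the sign of $\prod_{j<k}(\lambda_k-\lambda_j)$, which is $\prod_k\sign(c_k-x)^{k-1}$. This sign differs on the two sides of $c_2$. So $\M$ is not a Haar space for large $R$, and dominated convergence completes the proof.
\end{proof}

\subsection{Exceptional parameters}
Linear independence of the neurons does not suffice for uniqueness, even for $f(x)=x^2$. Take again all $\beta_j=0$ and distinct $\alpha_j>0$, so that $\M$ is spanned by $1$ and $N$ odd functions.
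\begin{itemize}
\item Let $p=1$ and $N\ge2$. The function $\sign(x^2-\frac14)$ annihilates $\M$. There is an odd $u\in\M\setminus\{0\}$ with $u(\frac12)=0$, and $|tu|\le|x^2-\frac14|$ for small $|t|$. All these functions $\frac14+tu$ are best approximations.
\item Let $p=\infty$ and $N\ge3$. The functional $v\mapsto\frac14(v(-1)-2v(0)+v(1))$ annihilates $\M$, so $E\ge\frac12$. There is an odd $u\in\M\setminus\{0\}$ with $u'(0)=u(1)=0$, and $|tu|\le\min(x^2,1-x^2)$ for small $|t|$. All these functions $\frac12+tu$ are best approximations.
\end{itemize}

\section{Discussion}
Together with the strictly convex case treated in \cite{fab}, our results give almost sure uniqueness of the RPNN of best $L^p$ approximation of a continuous function for the whole range $1\le p\le\infty$. This holds for the logistic sigmoid on an interval, and for the activations \eqref{eq:act} on convex bodies of any dimension. In several variables, RPNNs thus have a property that polynomials lack. By the usual compactness argument, it follows that minimax fits on finite grids almost surely converge to a single network as the grids become dense in $K$.

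The results are qualitative, and they give no bound on the conditioning of the external weights. We have not proved Theorem \ref{thm:multi} for the logistic sigmoid when $d\ge2$. The only missing step is Lemma \ref{lem:ridge}, whose proof uses the differential equations \eqref{eq:pde}. We also do not know whether, for $d\ge2$, almost every RPNN space gives $L^1$ uniqueness for all continuous targets simultaneously, as it does in Theorem \ref{thm:L1}.

\appendix
\section{Proof of Lemma \ref{lem:crit}}\label{app}
For $t\in\C$, put $y_i=te^{\alpha x_i}$ and $T_i=\nu_iy_i/(1+y_i)^2$. At $t=e^\beta$ we have $H_\beta=\sum_iT_i$ and $H_\alpha=\sum_ix_iT_i$. After removing the common factor $t/\prod_l(1+y_l)^2$, these two sums become the polynomials
\[
P_\alpha(t)=\sum_i\nu_ie^{\alpha x_i}\prod_{l\ne i}(1+y_l)^2,\qquad Q_\alpha(t)=\sum_i\nu_ix_ie^{\alpha x_i}\prod_{l\ne i}(1+y_l)^2.
\]
If $\alpha\ne0$, then $P_\alpha(-e^{-\alpha x_i})\ne0$ for every $i$. So each $\alpha\ne0$ carries finitely many critical points. The resultant of $P_\alpha$ and $Q_\alpha$, both taken with formal degree $2m-2$, is an entire function of $\alpha$. It suffices to show that it is nonzero for large $\alpha>0$.

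For such $\alpha$, the constant coefficient $\sum_i\nu_ie^{\alpha x_i}$ of $P_\alpha$ is nonzero. So is its leading coefficient, a positive multiple of $\sum_i\nu_ie^{-\alpha x_i}$. If the resultant vanishes, there is therefore a common root $t\ne0$, with all $y_i\ne-1$, and $\sum_iT_i=\sum_ix_iT_i=0$.

Write $|t|=e^{-\alpha c}$, and let $\delta$ be the smallest gap between the nodes. Let $x_k$ be a node nearest to $c$. Let $x_l$ be an adjacent node, chosen on the other side of $c$ if there is one. Every remaining node satisfies $|x_i-c|\ge|x_k-c|+\delta$. Hence, once $\alpha\delta\ge\log2$,
\[
|T_k|\ge\tfrac14|\nu_k|e^{-\alpha|x_k-c|},\qquad|T_i|\le4|\nu_i|e^{-\alpha\delta}e^{-\alpha|x_k-c|}\quad(i\ne k,l).
\]
In the sum $\sum_i(x_i-x_l)T_i$, the $l$-th term is zero. For large $\alpha$, uniformly in $t$, the $k$-th term exceeds all the others together in modulus. So the sum is nonzero, a contradiction.\qed

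\end{document}
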